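# CONSTANT FACTOR GUARANTEES FOR OPTIMAL DIVERSITY MANAGEMENT: BICRITERIA BOUNDS FOR UNION-CLOSED FAMILIES AND EXACT BUDGETS FOR REGULAR DEMANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimal Diversity Management Problem asks for $p$ configurations that cover the demand with the least cost in unrequested options, the *give-away*. On arbitrary inclusion digraphs no constant guarantee is possible unless P = NP, even with $O(p)$ configurations. We prove that this obstacle disappears when each class of compatible configurations is closed under union. For arbitrary costs and demands, $(1+\varepsilon)p$ configurations then come within a factor $O(\varepsilon^{-2})$ of the $p$-median linear programming bound, and $(\ln(1/\varepsilon)+9)p$ configurations come within a factor $1+\varepsilon$. With exactly $p$ configurations, every constant factor remains NP-hard. However, if all option sets are configurations with positive demand, and each option is requested with conditional probability at least $\delta$, exactly $p$ configurations give a factor $O(\delta^{-3})$. These algorithms are polynomial in the size of the digraph. If moreover the options are independent and $\delta$ is fixed, a randomized algorithm comes within a factor $O(\delta^{-3})$ of the optimum in time polynomial in $p$ and the number of options.

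**keywords:** p-median; star covering; linear programming rounding; union-closed family

## 1. Introduction

This paper gives performance guarantees for the *Optimal Diversity Management Problem* (ODMP). The problem originates in [3] and [4], and large instances were solved by decomposition in [2]. Agra, Cardoso, Cerdeira, Miranda and Rocha [1] modeled it as a minimum weight spanning star forest problem and ran heuristics on forecasted instances with over two million vertices. They regarded the absence of information on solution quality as the main weakness of their study. They also asked how to exploit the structure of the digraph, how to handle its exponential growth, and how few configurations suffice for a prescribed give-away.

The guarantees available from general $p$-median theory are weak. For a digraph with vertex set $V$, Lin and Vitter [10] and Young [12] come within $1+\varepsilon$ of the linear programming bound, but the better of these results uses about $p\ln(|V|/\varepsilon)$ centers. When all subsets of $n$ options are present, this is of order $np$. The greedy algorithm obtains a fraction $1-1/e$ of the best *saving* [7], which gives no multiplicative bound on the give-away. Constant factors are known for metric costs [11, 5], but the costs of the ODMP are asymmetric and often infinite.

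Our starting point is that two configurations which serve a common client can be replaced by their union, and the union is close to both. This property can take the place of symmetry. For $0<\varepsilon\le1$ we obtain the following results.

i) For union-closed instances with arbitrary costs and demands, $(1+\varepsilon)p$ centers achieve $O(\varepsilon^{-2})$ times the linear programming bound (Theorem 4.2). A factor $\Omega(1/\varepsilon)$ is unavoidable relative to that bound. Without extra centers every constant ratio is NP-hard (Theorem 3.1).

ii) For the same instances, the least number of configurations for a prescribed give-away can be approximated within $\ln(1/\varepsilon)+9$ if the target may be exceeded by a factor $1+\varepsilon$, and within $2\ln n+18$ if it may not (Theorem 4.4).

iii) Suppose that all option sets have positive demand, and that each option is requested with probability at least $\delta$ whatever the other choices are. Then exactly $p$ centers achieve $O(\delta^{-3})$ times the linear programming bound. The options may be correlated and the costs are arbitrary (Theorem 5.4).

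iv) If these options are independent and $\delta$ is fixed, a randomized $O(\delta^{-3})$-approximation runs in time polynomial in $n$ and $p$, although the digraph has $2^n$ vertices (Theorem 5.5).

To our knowledge, these are the first multiplicative guarantees for the give-away that do not deteriorate with the size of the instance or the range of the costs. The first level of our rounding uses filtering [10] and bundling [5, 6], and iv) uses importance sampling in the manner of [9]. The new ingredients are a hierarchy of bundles rounded to unions, and Lemmas 5.1 and 5.2, which remove the extra centers.

Section 2 defines the instances. Section 3 introduces the relaxation and proves the negative results. Sections 4 and 5 contain the algorithms, and Section 6 lists open questions.

## 2. Problem description

Let $N=[n]=\{1,\dots,n\}$ be the set of options. Option $i$ has cost $c_i>0$, and $c(X)=\sum_{i\in X}c_i$. An instance consists of a family $V\subseteq2^N$ of *configurations* with demands $P(X)\ge0$. All data are rational. A *client* is a configuration with positive demand. The *classes* are the connected components of the inclusion digraph on $V$.

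Put $d(X,Y)=c(Y\setminus X)$ if $X\subseteq Y$, and $d(X,Y)=\infty$ otherwise. The *weight* of a set $S\subseteq V$ of *centers* is
$$w(S)=\sum_{X\text{ client}}P(X)\,d(X,S),\qquad d(X,S)=\min_{Y\in S}d(X,Y).$$
Let $\mathrm{OPT}(p)$ be the least weight of at most $p$ centers. Adding centers never increases the weight, so "at most $p$" and "exactly $p$" are interchangeable for $p\le|V|$. With positive demands, this is the spanning star forest problem of [1]. The give-away percentage is $100\,w(S)/\sum_XP(X)c(X)$, so multiplicative bounds on the weight apply to it unchanged.

**Problem particularities.** The forecasted instances of [1] retain all feasible configurations and give each a positive probability. This motivates three assumptions, in increasing order of strength.

(1) An instance is *union-closed* if the union of two configurations of the same class belongs to $V$. This holds if each class consists of all subsets of its options that obey rules of the forms "$i$ is mandatory" and "$i$ requires at least one of $j_1,\dots,j_k$".

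(2) For $0<\delta\le1/2$, an instance is *$\delta$-regular* if $V=2^N$, all demands are positive, and
$$P(X\cup\{i\})\ge\delta\,\big(P(X)+P(X\cup\{i\})\big)\qquad(X\subseteq N,\ i\notin X).\tag{2.1}$$
In probability theory this condition is called insertion tolerance.

(3) An instance has *independent options with rates at least $\delta$* if $V=2^N$ and $P(X)=\prod_{i\in X}q_i\prod_{i\notin X}(1-q_i)$, with $\delta\le q_i<1$.

Except in Theorem 5.5, the family $V$ is listed in the input.

## 3. Mathematical model and complexity

For a set $K\subseteq V$ of prescribed centers and a real budget $b\ge0$, let $\mathrm{LP}_K(b)$ be the value of
$$\begin{aligned}\min\quad&\sum_XP(X)\,d_X,\qquad\text{where }d_X=\sum_{Y\supseteq X}d(X,Y)\,x_{XY},\\ \text{s. t.}\quad&\sum_{Y\supseteq X}x_{XY}=1\quad(X\text{ client}),\\&x_{XY}\le y_Y\quad(Y\notin K),\qquad\sum_{Y\notin K}y_Y\le b,\qquad x,y\ge0.\end{aligned}$$
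We call the objective value the *weight* of $(x,y)$, and sums of $y$-values *masses*. The usual $p$-median bound is $\mathrm{LP}(p)=\mathrm{LP}_\emptyset(p)\le\mathrm{OPT}(p)$. We assume that it is finite.

Some assumption on $V$ is necessary. As in the reduction of [1], represent the elements of a set cover instance by singleton clients and its sets by configurations. Add a top configuration containing one further, very expensive option. If a cover of size $p$ exists, any $O(p)$ centers of weight $O(\mathrm{OPT}(p))$ serve the singletons without the top, and so give a cover of size $O(p)$. But approximating set cover within a constant is NP-hard. Indeed, for each $k\ge3$, minimum vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within any constant smaller than $k-1$ [8].

The next two results show what remains impossible for union-closed instances.

**Theorem 3.1.** *(a) For every constant $\alpha\ge1$, it is NP-hard to find at most $p$ centers of weight at most $\alpha\,\mathrm{OPT}(p)$ in union-closed instances.*

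*(b) Let $k\ge2$ and $\varepsilon=1/(4k+2)$. There are union-closed instances, with $p$ arbitrarily large, in which every set of at most $(1+\varepsilon)p$ centers has weight at least $\mathrm{LP}(p)/(30\varepsilon)>0$.*

*Proof.* Let $([m],E)$ be a $k$-uniform hypergraph without isolated vertices, and put $\tau=1/(km|E|)$. The options are the vertices, each of cost $m$, an option $z$ of cost $1$, and an option $h$ of cost $m/\tau$. The clients are

- the set $N$ of all options, with demand $1$;
- the sets $X_v=[m]\setminus\{v\}$, with demand $1$;
- the sets $X_e=([m]\setminus e)\cup\{z\}$ for $e\in E$, with demand $\tau$.

Let $V$ consist of all unions of one or more clients. Then $|V|\le m+2+2^k|E|$. Write $Y_v=X_v\cup\{z\}\in V$, and note that $X_e\subseteq Y_v$ exactly when $v\in e$.

Given a vertex cover $C$, choose $N$, the sets $Y_v$ with $v\in C$, and the sets $X_v$ with $v\notin C$. These $m+1$ centers have weight at most $|C|+\tau|E|(k-1)m<|C|+1$.

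Conversely, suppose $|S|\le m+1$ and $w(S)<m$. The only sets at distance less than $m$ from $X_v$ are $X_v$ and $Y_v$. Thus $S$ consists of $N$ and exactly one of these for each $v$. Assigning $X_e$ to $N$ would cost at least $m$. Hence $\{v:Y_v\in S\}$ is a vertex cover, and its size is at most $w(S)$. If instead $w(S)\ge m$, then $[m]$ is such a cover. So an $\alpha$-approximation for $p=m+1$ gives a $2\alpha$-approximation for vertex cover. Taking $k\ge2\alpha+2$ proves (a).

For (b), take the complete $k$-uniform hypergraph on $m=2k$ vertices. The masses $y_N=1$, $y_{Y_v}=1/k$ and $y_{X_v}=1-1/k$ show that $\mathrm{LP}(2k+1)\le3$. Every cover has at least $k+1$ vertices, so $\mathrm{OPT}(2k+1)\ge k+1$. With $2k+1-j$ centers, at least $j$ clients $X_v$ pay $2k$ or more. Therefore $\mathrm{OPT}(s)\ge k(2k+2-s)$ for every $s$.

Now take $t$ copies on disjoint option sets, and let $p=t(2k+1)$. Then $\mathrm{LP}(p)\le3t$, and $\mathrm{LP}(p)>0$ because there are more than $p$ clients. Any $(1+\varepsilon)p=p+t/2$ centers have weight at least $kt/2$. Finally, $k/6\ge1/(30\varepsilon)$. □

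The argument for one copy in (b) also holds with $V=2^N$ and sufficiently small positive demands on the remaining configurations. So no bound independent of $\delta$ holds for $\mathrm{OPT}(p)/\mathrm{LP}(p)$ on $\delta$-regular instances.

**Proposition 3.2.** *For every $\lambda\ge2$ there is a union-closed instance with $\mathrm{LP}(p)>0$ in which any $\lambda p$ centers have weight at least $(1+e^{-\lambda-1}\lambda^{-2})\,\mathrm{LP}(p)$.*

*Proof.* Let $k=\lceil\lambda^2\rceil$, $n=kp$ and $V=2^N$, with unit costs. Spread a unit of demand uniformly over the complements of the $k$-sets. Mass $1/k$ on each $N\setminus\{i\}$ gives $\mathrm{LP}(p)\le k-1$.

Let $p\to\infty$ and consider any $\lambda p$ centers. Those omitting two or more options contain at most a fraction $\lambda p(k/n)^2=o(1)$ of the clients. Those omitting exactly one option miss a fraction at least $(1-\lambda/k)^k-o(1)\ge e^{-\lambda-1}-o(1)$. The weight is therefore at least $k-1+e^{-\lambda-1}-o(1)$. Since $k-1<\lambda^2$, the claim follows. □

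## 4. Optimization techniques for union-closed instances

Fix a feasible solution $(x,y)$ with $K=\emptyset$, mass at most $b$ and weight $W$. Fix also an integer $g\ge4$.

Cut each interval $[0,y_Y]$ at the points $x_{XY}$. Each piece $\omega$ is an *atom*, with *label* $Y_\omega=Y$ and mass $y(\omega)$ equal to its length. For a client $X$, the atoms lying in the intervals $[0,x_{XY}]$ have total mass $1$. Their labels contain $X$ and are at average distance $d_X$ from it. Let $F_X$ consist of those among them with $c(Y_\omega\setminus X)\le g\,d_X$. By Markov's inequality, $y(F_X)\ge1-1/g$.

The algorithm groups atoms into *bundles* at levels $t=0,1,\dots$, and each bundle produces one center. The bundles of one level are disjoint. Each bundle $B$ has a *base* $R_B$, a set of options contained in all its labels. A client with enough mass in one bundle is covered with certainty. Any other client meets many bundles, which are then close to each other and can be merged. Put
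$$\eta_t=2^{-t}/g,\qquad\theta_t=\eta_t/(2g).$$
Clients are always scanned in nondecreasing order of $d_X$.

**Bundle Algorithm.**

*Phase 1, level 0.* Scan all clients. In the turn of $X$, if the atoms of $F_X$ not yet in a bundle have mass at least $1-2/g$, make them a bundle with base $X$. Let $A_X^0$ be the set of atoms of $F_X$ lying in bundles at the end of this turn. All clients are *active* at level $0$.

*Phase 1, from level $t$ to level $t+1$.* Let $X$ be active at level $t$. If some bundle $B$ of level $t$ has $y(A_X^t\cap B)\ge\theta_t$, choose one such bundle as the *home* of $X$. Otherwise $X$ is active at level $t+1$.

Then scan the clients active at level $t+1$. In the turn of $X$, as long as $A_X^t$ meets at least $g$ unmerged bundles of level $t$, merge $g$ of these into a bundle of level $t+1$. Its base is the intersection of their bases. Let $A_X^{t+1}$ be the set of atoms of $A_X^t$ lying in bundles of level $t+1$ at the end of this turn. Stop when no client is active.

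*Phase 2.* For each level $t$ and each atom $\omega$ in a bundle of that level, *mark* $(t,\omega)$ independently with probability $\min\{1,y(\omega)/\theta_t\}$. For a bundle $B$ of level $t$, let $U_B$ be the union of the clients with home $B$ and of the labels $Y_\omega$ with $\omega\in B$ and $(t,\omega)$ marked. Output the sets $U_B$ of all levels, omitting unions with no terms.

The labels of a bundle, and the clients whose home it is, all lie in one class. Hence $U_B\in V$ in a union-closed instance. The bases need not belong to $V$.

Define
$$\rho(B)=\max_{\omega\in B}c(Y_\omega\setminus R_B),\qquad s(B)=\sum_{\omega\in B}y(\omega)\,c(Y_\omega\setminus R_B).$$

**Lemma 4.1.** *Phase 1 creates at most $gb/(g-3)$ bundles and gives every client a home. If $X$ is active at level $t$, then $y(A_X^t)\ge\eta_t$, and every bundle $B$ of level $t$ meeting $A_X^t$ satisfies*
$$s(B)\le d_X\quad\text{if }t=0,\qquad s(B)\le g\,\big(g(g+2)\big)^t\,d_X\quad\text{if }t\ge1.$$

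*Proof.* At the end of the turn of $X$ at level $0$, the unbundled part of $F_X$ has mass less than $1-2/g$. So $y(A_X^0)\ge1/g$. From $A_X^t$ to $A_X^{t+1}$ the client loses its atoms in fewer than $g$ bundles, with mass less than $\theta_t$ in each. The loss is less than $\eta_t/2$, so $y(A_X^t)\ge\eta_t$ by induction.

Level $0$ has at most $gb/(g-2)$ bundles, and the number is divided by at least $g$ at each level. The total is at most $g^2b/((g-2)(g-1))\le gb/(g-3)$. A level with an active client contains a bundle, so the process ends and every client gets a home.

A bundle of level $t$ has mass at most $g^t$. If it meets $A_X^t$, it was created in the turn of a client $X'$ with $d_{X'}\le d_X$. A bundle created by $X$ at level $0$ has $s(B)\le d_X$. It therefore suffices to show that a bundle created by $X$ at level $t$ satisfies
$$\rho(B)\le g(g+2)^t\,d_X.$$
For $t=0$ this follows from the definition of $F_X$. Suppose that $X$ merges bundles $B_1,\dots,B_g$ of level $t$, with bases $R_1,\dots,R_g$, into $B$. By induction, $\rho(B_l)\le g(g+2)^td_X$ for all $l$. The label of an atom in $A_X^t\cap B_l$ contains both $X$ and $R_l$. Consequently
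$$c(R_l\setminus X)\le g\,d_X,\qquad c(X\setminus R_l)\le\rho(B_l).$$
For $\omega\in B_j$ we have
$$Y_\omega\setminus R_B\subseteq(Y_\omega\setminus R_j)\cup(R_j\setminus X)\cup\bigcup_{l=1}^g(X\setminus R_l).$$
Each of these $g+2$ sets costs at most $g(g+2)^td_X$, which completes the induction. □

**Theorem 4.2.** *In a union-closed instance, a fractional solution of mass at most $b$ and weight $W$ can be rounded to at most $gb/(g-3)$ centers of weight at most $5g^2W$, for any integer $g\ge4$. The rounding is deterministic, and polynomial in $n$, $g$ and the encoding length of the costs, the clients and the nonzero variables. In particular, one can find in polynomial time*

*(a) at most $(1+\varepsilon)p$ centers of weight at most $245\,\varepsilon^{-2}\,\mathrm{LP}(p)$, for $0<\varepsilon\le1$;*

*(b) at most $p$ centers of weight at most $5(3p+4)^2\,\mathrm{LP}(p)$.*

*Proof.* Lemma 4.1 bounds the number of centers. For a bundle $B$ of level $t$, let $H_B$ be the union of the clients with home $B$. Each option of $H_B$ occurs in labels of atoms of $B$ of total mass at least $\theta_t$. Hence $c(H_B\setminus R_B)\le s(B)/\theta_t$.

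Let $X$ have its home at level $t_X$. List the pairs $(t,\omega)$ with $t<t_X$ and $\omega\in A_X^t$, in a fixed order with $t$ nondecreasing. We select a triple $(t,\omega,B)$ as follows.

- If some listed pair is marked, $(t,\omega)$ is the first one, and $B$ is the bundle of level $t$ containing $\omega$.
- Otherwise $t=t_X$, $B$ is the home of $X$, and $\omega$ is a fixed atom of $A_X^t\cap B$.

In both cases $X\subseteq U_B$. We have $c(U_B\setminus X)\le c(Y_\omega\setminus X)+c(U_B\setminus Y_\omega)$ and $R_B\subseteq Y_\omega$. Therefore
$$d(X,U_B)\le Z_X:=g\,d_X+\frac{s(B)}{\theta_t}+\sum_{\substack{\omega'\in B\setminus\{\omega\}\\(t,\omega')\text{ marked}}}c(Y_{\omega'}\setminus R_B).$$
Conditional on the selected triple, each mark in the last sum is either known to be absent or has its original probability. So the conditional expectation of $Z_X$ is at most $g\,d_X+2s(B)/\theta_t$.

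For each $t<t_X$, the probability that no listed pair of level $t$ is marked is at most $e^{-\eta_t/\theta_t}=e^{-2g}$. Level $t$ is thus selected with probability at most $e^{-2gt}$. Using $1/\theta_t=2^{t+1}g^2$ and Lemma 4.1,
$$\mathbb E\,Z_X\le\Big(g+4g^2+4g^3\sum_{t\ge1}r^t\Big)d_X,\qquad r=2g(g+2)e^{-2g}.$$
For $g\ge4$ we have $gr<0.07$, so $\mathbb E\,Z_X\le5g^2d_X$.

The quantity $\sum_XP(X)Z_X$ bounds the weight of the output. It is a linear combination of polynomially many products of mark indicators and their complements. Its conditional expectations can therefore be computed exactly, and we can fix the marks one at a time without increasing them. This gives the deterministic algorithm.

For (a), take $g=\lceil3+3/\varepsilon\rceil\le7/\varepsilon$. For (b), take $g=3p+4$, so that $gp/(g-3)<p+1$. □

**Corollary 4.3.** *In a union-closed instance, a feasible solution of $\mathrm{LP}_K(b)$ of weight $W$ can be rounded, within the same time bound, to a set $S\supseteq K$ with $|S\setminus K|\le4b$ and $w(S)\le360W$.*

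*Proof.* A client with at least half of its assignment on $K$ has $d(X,K)\le2d_X$. For each other client, delete its assignments to $K$ and rescale the rest, by a factor at most $2$. Double $y$ and apply Theorem 4.2 with $g=6$ to these clients. □

We can now treat the version of the problem with a prescribed give-away, proposed in [1].

**Theorem 4.4.** *In a union-closed instance, for $0<\varepsilon\le1$, one can find in polynomial time*

*(a) at most $(\ln(1/\varepsilon)+9)p$ centers of weight at most $(1+\varepsilon)\mathrm{LP}(p)$;*

*(b) at most $(2\ln n+18)p$ centers of weight at most $\mathrm{LP}(p)$.*

*Proof.* Theorem 4.2 with $g=6$ gives at most $2p$ centers of weight at most $180\,\mathrm{LP}(p)$. Continue with the greedy algorithm, which repeatedly adds the center that reduces the weight most. For an optimal $(x,y)$ and the current set $S$,
$$\sum_Yy_Y\big(w(S)-w(S\cup\{Y\})\big)\ge\sum_{X,Y}P(X)\,x_{XY}\big(d(X,S)-d(X,Y)\big)=w(S)-\mathrm{LP}(p).$$
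While the excess $w(S)-\mathrm{LP}(p)$ is positive, each step multiplies it by at most $1-1/p$. So $\lceil p\ln(180/\varepsilon)\rceil$ steps suffice. Since $3+\ln180<9$, this proves (a).

For (b), apply (a) with $\varepsilon=1/n$ and assign each client to a nearest center. The weight of the star with center $Y$ is the sum, over $i\in Y$, of $c_i$ times the demand of its clients that lack $i$. In each star of positive weight choose the largest term, and add the union of the corresponding clients as a new center. This at most doubles the number of centers and multiplies the weight by at most $1-1/n$. □

Given a target weight $T$, apply the theorem to the least integer $p$ with $\mathrm{LP}(p)\le T$. This $p$ is at most the least number of centers that achieve $T$, which gives contribution ii). By Proposition 3.2, the leading term $\ln(1/\varepsilon)$ in (a) is best possible.

## 5. Optimization techniques for forecasted instances

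Throughout this section the instance is $\delta$-regular and $c_1\ge\dots\ge c_n$. We assume $2\le p<2^n$, the other cases being trivial. We will prescribe some of the centers, and then shrink the remaining fractional mass until Corollary 4.3 fits within the budget.

A *cell of depth $e$* is a family $\{X:X\cap[e]=T\}$ with $T\subseteq[e]$. Two cells are either disjoint or nested. For $Y\ne N$, let $i(Y)$ be the largest index missing from $Y$, and let $\Gamma(Y)$ be the cell of depth $i(Y)$ containing $Y$. The *parent* of $Y$ is $Y\cup\{i(Y)\}$, and the *value* of $Y$ is
$$v(Y)=c_{i(Y)}\,P(\Gamma(Y)).$$
Put $i(N)=0$ and $v(N)=\infty$. The parent relation defines a tree rooted at $N$, in which $\Gamma(Y)$ consists of $Y$ and its descendants. The value of a parent is at least that of its child.

List the configurations by nonincreasing value, with parents before children. Let $v_j$ be the $j$-th value and $K_j$ the set of the first $j$ configurations. Each $K_j$ contains the ancestors of its members.

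**Lemma 5.1.** *Let $W=\mathrm{LP}(p)$ and $2\le j\le2^n$.*

*(a) $W\ge\delta\,(j-p)\,v_j$.*

*(b) If $j\le p$ and $L=5\big(p-j+W/(\delta^2v_j)\big)$, then $\mathrm{LP}_{K_j}(L)\le4W$.*

*Proof.* For $T\in K_j$, let $e(T)$ be the largest of $i(T)$ and the numbers $i(T')$ for children $T'\in K_j$ of $T$. Associate with $T$ the cell $C$ of depth $e(T)$ containing it. The largest member of $C$ is $T$, which we denote by $T_C$. Put $a_C=c_{e(T)}$; this is defined because $j\ge2$ implies $e(T)\ge1$. These $j$ cells have three properties.

- They are disjoint. Otherwise the cell of some $T$ contains another member of $K_j$. The path from that member to $T$ passes through a child $T'\in K_j$ of $T$ with $i(T')>e(T)$, which is impossible.
- We have $a_CP(C)\ge\delta v_j$. If $e(T)=i(T)$, the left side is $v(T)$. If $e(T)=i(T')$ for a child $T'\in K_j$, then (2.1) gives $P(C)\ge\delta P(\Gamma(T'))$.
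- If $X\subseteq Y$ and exactly one of them lies in $C$, then $d(X,Y)\ge a_C$.

Take an optimal $(x,y)$ and put
$$D_C=\frac{\sum_{X\in C}P(X)\,d_X}{a_CP(C)},\qquad\text{so that}\qquad\sum_CD_C\le\frac W{\delta v_j}.$$
By the third property,
$$\sum_{Y\in C,\ Y\supseteq X}x_{XY}\ge1-d_X/a_C\qquad(X\in C).\tag{5.1}$$
Choose $X_C\in C$ with $d_{X_C}\le D_Ca_C$. Then (5.1) gives $y(C)\ge1-D_C$. Summing over the cells proves (a).

For (b), put $E_C=y(C)-1+D_C/\delta$. Since $\delta\le1/2$, we have $E_C\ge D_C\ge0$. If $y_{\rm out}$ is the mass outside all $j$ cells, then
$$y_{\rm out}+\sum_CE_C\le L/5.\tag{5.2}$$
Call $C$ *good* if $E_C\le1/4$. Let $C$ be good and let $i$ be an index greater than its depth. By (2.1), the clients of $C$ containing $i$ have demand at least $\delta P(C)$. One of them therefore has $d_X\le D_Ca_C/\delta$. By (5.1), the members of $C$ containing $i$ have mass at least $1-D_C/\delta$. Those omitting $i$ thus have mass at most $E_C\le1/4$.

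Now let $X\in C$ satisfy $d_X\le a_C/4$. At least $3/4$ of its assignment lies in $C$. So for each $i\in T_C\setminus X$, at least half of its assignment goes to configurations containing $i$. Hence
$$c(T_C\setminus X)\le2d_X\qquad(C\text{ good},\ X\in C,\ d_X\le a_C/4).\tag{5.3}$$

Call $Y$ *near* if it belongs to a good cell $C$ and contains $X_C$. Since $D_C\le1/4$, (5.3) applies to $X_C$ and gives $c(T_C\setminus Y)\le a_C/2$. In a good cell the near configurations have mass at least $1-D_C$, so the others have mass at most $E_C$. A cell that is not good has mass at most $1+E_C\le5E_C$. By (5.2), the configurations that are not near have total mass at most $L$.

Transfer every assignment to a near $Y\in C$ to $T_C\in K_j$. This gives a feasible solution of $\mathrm{LP}_{K_j}(L)$. For a client $X\notin C$, a transfer increases the distance by at most $a_C/2\le d(X,Y)/2$. For $X\in C$, it increases the distance by at most $2d_X$: use (5.3) if $d_X\le a_C/4$, and the bound $a_C/2$ otherwise. The new average distance of every client is therefore at most $4d_X$. □

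**Lemma 5.2.** *For $1\le j<2^n$, $L>0$ and every integer $k\ge1$,*
$$\mathrm{LP}_{K_j}\big((1-\delta)^kL\big)\le(k+1)\,\mathrm{LP}_{K_j}(L)+kL\,v_{j+1}.$$

*Proof.* Write $K=K_j$. By linear programming duality, the left side is the maximum of
$$\sum_XP(X)\big(\beta(X)-c(X)\big)-\lambda(1-\delta)^kL$$
over all $\lambda\ge0$ and all functions $\beta$ for which
$$G(Y):=\sum_{X\subseteq Y}P(X)\big(\beta(X)-c(Y)\big)^+$$
is zero on $K$ and at most $\lambda$ elsewhere.

Fix an optimal $\lambda$. Among the corresponding optimal $\beta$, choose one minimizing $\sum_XP(X)\beta(X)^2$. We claim that $\beta$ is nondecreasing under inclusion. If $X\subset X'$ and $\beta(X)>\beta(X')$, replace both values by their $P$-weighted mean. The objective is unchanged. For $Y\supseteq X'$, the value $G(Y)$ does not increase, by convexity. For $Y$ containing $X$ but not $X'$, it does not increase because $\beta(X)$ decreases. The sum of squares strictly decreases, a contradiction.

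For every nonnegative nondecreasing function $f$ and every $i\notin Y$, (2.1) gives
$$\sum_{X\subseteq Y}P(X)f(X)\le(1-\delta)\sum_{X\subseteq Y\cup\{i\}}P(X)f(X).\tag{5.4}$$

Let $(x,y)$ be optimal for $\mathrm{LP}_K(L)$, and fix $Y\notin K$ with $y_Y>0$. For $X\subseteq Y$ put $z_X=P(X)x_{XY}/y_Y\le P(X)$. Let $m_Y=\sum_Xz_X$ and $w_Y=\sum_Xz_X\,d(X,Y)$. Follow parents $Y=Y^0,Y^1,\dots,Y^r$, stopping when $r=k$ or $Y^r\in K$, whichever happens first.

Let $l<r$ and $i=i(Y^l)$. The sets $Y$ and $Y^l$ agree on $[i]$. So each $X\subseteq Y$ either lies in $\Gamma(Y^l)$ or has $d(X,Y)\ge c_i$. It follows that
$$m_Yc_i\le v(Y^l)+w_Y\le v_{j+1}+w_Y.$$
Summing over $l$ gives $m_Y\,c(Y^r\setminus Y)\le k(v_{j+1}+w_Y)$.

Next apply (5.4) $r$ times, with $f=(\beta-c(Y^r))^+$. Since $r=k$ or $G(Y^r)=0$,
$$\sum_Xz_X\big(\beta(X)-c(Y^r)\big)\le(1-\delta)^rG(Y^r)\le(1-\delta)^k\lambda.$$
Together these estimates give
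$$\sum_Xz_X\big(\beta(X)-c(X)\big)\le(k+1)w_Y+kv_{j+1}+(1-\delta)^k\lambda.$$
Multiply by $y_Y$ and sum over $Y\notin K$. For assignments to $Y\in K$, use $\beta(X)-c(X)\le d(X,Y)$, which follows from $G(Y)=0$. We obtain
$$\sum_XP(X)\big(\beta(X)-c(X)\big)\le(k+1)\mathrm{LP}_K(L)+kLv_{j+1}+\lambda(1-\delta)^kL,$$
as required. □

**Proposition 5.3.** *Let $W=\mathrm{LP}(p)$. There is an index $j\in[p]$ such that*
$$\mathrm{LP}_{K_j}\big((p-j)/4\big)\le500\,\delta^{-3}W\qquad\text{and}\qquad v_{j+1}\le10\,\delta^{-2}W.$$

*Proof.* Put $\Delta=10W/\delta^2$. Let $b$ be the least integer in $\{0,\dots,p-1\}$ with $\max\{b,1\}\,v_{p-b}\ge\Delta$. It exists because $v_1=\infty$. Set $j=p-b$.

Suppose $b=0$. Lemma 5.1(b) gives $\mathrm{LP}_{K_p}(1/2)\le4W$. In any solution with this budget, every client has at least half of its assignment on $K_p$. So $\mathrm{LP}_{K_p}(0)\le8W$. Lemma 5.1(a) gives $v_{p+1}\le W/\delta$.

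Suppose $b\ge1$. Then $\mathrm{LP}_{K_j}(6b)\le4W$. For $j\ge2$ this follows from Lemma 5.1(b) and $v_j\ge\Delta/b$. For $j=1$ it follows from $6b\ge p$. By the minimality of $b$, we have $v_{j+1}\le\Delta$ and $b\,v_{j+1}\le2\Delta$. Apply Lemma 5.2 with $L=6b$ and $k=\lceil(\ln24)/\delta\rceil\le4/\delta$:
$$\mathrm{LP}_{K_j}(b/4)\le4(k+1)W+12k\Delta\le500\,\delta^{-3}W.\qquad\square$$

**Theorem 5.4.** *In a $\delta$-regular instance, one can find in deterministic polynomial time at most $p$ centers of weight at most $180000\,\delta^{-3}\,\mathrm{LP}(p)$.*

*Proof.* For each $j\in[p]$, solve $\mathrm{LP}_{K_j}((p-j)/4)$ and round it by Corollary 4.3. Each result has at most $j+(p-j)=p$ centers. Return the lightest one and apply Proposition 5.3. □

The ratio to $\mathrm{OPT}(p)$ extends to instances with several classes, each of which is $\delta$-regular on its nonmandatory options. As in [2] and [1], compute a solution for each class and each budget up to $p$. Then choose the best distribution of the budget by dynamic programming over the classes.

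Finally, for independent options the digraph need not be constructed.

**Theorem 5.5.** *Fix $0<\delta\le1/2$. Given the costs and rates of $n$ independent options with rates at least $\delta$, a randomized algorithm returns at most $p$ centers which, with probability at least $2/3$, have weight $O(\delta^{-3})\,\mathrm{OPT}(p)$. The implied constant is absolute. The running time is polynomial in $n$, $p^{1/\delta^2}$ and the encoding length of the data.*

*Proof.* We reduce in turn the options, the candidate centers and the clients.

*Options.* Put $r_i=1-q_i$ and $h=\lceil(\ln p)/\delta\rceil$. In an optimal solution, let $\sigma_i\le r_i$ be the probability that the center serving a random client omits $i$. Then $\mathrm{OPT}(p)=\sum_ic_i(r_i-\sigma_i)$. The demand $s_Y$ of the star with center $Y$ is at most $e^{-\delta|N\setminus Y|}$. The entropy of a distribution on $p$ points is at most $\ln p$, so
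$$\sum_i\sigma_i=\sum_Ys_Y\,|N\setminus Y|\le\frac1\delta\sum_Ys_Y\ln\frac1{s_Y}\le h.$$
Let $m$ be the least index with $\sum_{i\le m}r_i\ge2h$, or $m=n$ if there is none. If $m<n$, then $\mathrm{OPT}(p)\ge c_m\sum_{i\le m}(r_i-\sigma_i)\ge c_mh$. Adding all options $i>m$ to every center therefore costs
$$\sum_{i>m}c_i\sigma_i\le c_mh\le\mathrm{OPT}(p).$$
The weight of a solution of this form is a nonnegative constant plus its weight in the instance on $[m]$. So, losing a factor $2$, we may work on that instance. We rename $m$ as $n$, and may again assume $p<2^n$. Now $\sum_ir_i\le2h+1$, and thus
$$Q:=\prod_iq_i^{-1}\le\exp\Big(\sum_ir_i/\delta\Big)=p^{O(1/\delta^2)}.$$
Let $W=\mathrm{LP}(p)$ in this instance, and let $j^*$ be an index given by Proposition 5.3.

*Centers.* Put $M=\min\{2^n,\ p+\lceil pnQ/\delta\rceil\}$. Each configuration has at most $n$ children and its value is an explicit product. So best-first search generates $K_1,\dots,K_M$ within the stated time. If $M<2^n$, Lemma 5.1(a) gives $v_M\le W/(pnQ)$.

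The clients contained in $Y$ have demand at most $Q\,P(\Gamma(Y))$. Moving a unit of mass, with its assignments, from $Y$ to its parent therefore costs at most $Q\,v(Y)$. In the solution of Proposition 5.3, move all mass outside $K_M$ to its first ancestor in $K_M$. A mass at most $p$ moves at most $n$ steps, so this costs at most $W$. We obtain a solution $(x^*,y^*)$ of $\mathrm{LP}_{K_{j^*}}((p-j^*)/4)$ that uses only centers in $K_M$ and has weight at most $501\,\delta^{-3}W$.

*Clients.* Fix $j\in[p]$. Let $u_j(X)$ be the distance from $X$ to the first member of $K_j$ on its path to the root, and put $\bar u_j=\sum_XP(X)u_j(X)$. The clients outside $K_j$ are partitioned into the cells $\Gamma(Y)$ of the at most $pn$ configurations $Y\notin K_j$ whose parent is in $K_j$. On such a cell,
$$u_j(X)=\sum_{i\ge i(Y),\ i\notin X}c_i\le n\,c_{i(Y)}.$$
Hence $\bar u_j\le pn^2v_{j+1}$. The same formula expresses the distribution $P(X)u_j(X)/\bar u_j$ as an explicit mixture of at most $pn^2$ product distributions. So we can compute $\bar u_j$ and sample from this distribution.

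Put $\gamma=1/(pn^2)$ and draw $s=O(np/\gamma^2)$ independent samples. Give each sample $X$ the demand $\bar u_j/(s\,u_j(X))$, and let $\hat w_j$ denote weight with respect to these demands. For $S\supseteq K_j$, the number $\hat w_j(S)$ is an average of $s$ independent variables with values in $[0,\bar u_j]$ and mean $w(S)$. For $j=j^*$ the same holds for the weight of $(x^*,y^*)$, once we reassign to $K_j$ every client with $d_X>u_j(X)$.

There are at most $2^{np}$ nonempty sets of at most $p$ centers. By Hoeffding's inequality and a union bound, with probability at least $2/3$ all these estimates have error at most $\gamma\bar u_j$, simultaneously for all $j\in[p]$.

For each $j$, solve $\mathrm{LP}_{K_j}((p-j)/4)$ on the sample, with centers restricted to $K_M$. Round it by Corollary 4.3 to a set $S_j\supseteq K_j$ of at most $p$ centers. Output the $S_j$ that minimizes $\hat w_j(S_j)+\gamma\bar u_j$. When the estimates hold, this quantity is at least $w(S_j)$ for every $j$. For $j=j^*$ we have $\gamma\bar u_j\le v_{j+1}\le10\,\delta^{-2}W$, so the quantity is at most
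$$360\,\big(501\,\delta^{-3}W+\gamma\bar u_j\big)+\gamma\bar u_j=O(\delta^{-3})\,W.$$
Since $W\le\mathrm{OPT}(p)$, the theorem follows. □

## 6. Conclusions

Closure under union makes the $p$-median relaxation of the ODMP accurate up to constant factors in the weight and in the number of centers, and either factor can be brought arbitrarily close to one. For $\delta$-regular demands no extra centers are needed. These are worst-case results. The constants are large, we have not optimized them, and we report no experiments. A sparse instance can be closed under union if the added configurations can be manufactured, but its closure may be exponentially larger.

Several questions remain.

- With $(1+\varepsilon)p$ centers, the worst ratio to the relaxation lies between the orders $1/\varepsilon$ and $1/\varepsilon^2$. What is its true order?
- What is the correct dependence on $\delta$ in Theorem 5.4?
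- For independent options with arbitrarily small rates, can the guarantee of Theorem 4.2(a) be reached in time polynomial in $n$ and $p$?

## References

[1] A. Agra, D. M. Cardoso, J. O. Cerdeira, M. Miranda, E. Rocha, "The minimum weight spanning star forest model of the optimal diversity management problem," manuscript, 2007.

[2] P. Avella, M. Boccia, C. Di Martino, G. Oliviero, A. Sforza, I. Vasil'ev, "A decomposition approach for a very large scale optimal diversity management problem," *4OR* **3**(1), 23–37, 2005.

[3] O. Briant, "Étude théorique et numérique du problème de la gestion de la diversité," PhD thesis, Institut National Polytechnique de Grenoble, 2000.

[4] O. Briant, D. Naddef, "The optimal diversity management problem," *Operations Research* **52**(4), 515–526, 2004.

[5] M. Charikar, S. Guha, É. Tardos, D. B. Shmoys, "A constant-factor approximation algorithm for the k-median problem," *Journal of Computer and System Sciences* **65**(1), 129–149, 2002.

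[6] M. Charikar, S. Li, "A dependent LP-rounding approach for the k-median problem," *Proceedings of ICALP*, 2012.

[7] G. Cornuéjols, M. L. Fisher, G. L. Nemhauser, "Location of bank accounts to optimize float: an analytic study of exact and approximate algorithms," *Management Science* **23**(8), 789–810, 1977.

[8] I. Dinur, V. Guruswami, S. Khot, O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM Journal on Computing* **34**(5), 1129–1146, 2005.

[9] M. Langberg, L. J. Schulman, "Universal ε-approximators for integrals," *Proceedings of SODA*, 2010.

[10] J.-H. Lin, J. S. Vitter, "ε-approximations with minimum packing constraint violation," *Proceedings of STOC*, 1992.

[11] J.-H. Lin, J. S. Vitter, "Approximation algorithms for geometric median problems," *Information Processing Letters* **44**(5), 245–249, 1992.

[12] N. E. Young, "K-medians, facility location, and the Chernoff–Wald bound," *Proceedings of SODA*, 2000.
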